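# When Do Sparse Dynamic Multigraphs Stay Dynamic? A Zero–One Law and a Double Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction networks are often modeled by letting each new edge favor recently active vertices, as in the distance-dependent Chinese restaurant process and the Dynamic Nonparametric Network Distribution (DNND) built on it. These models are not exchangeable, so the usual limit theory does not apply. We prove a zero–one law for arbitrary non-increasing decay functions and arbitrary arrival times. Every vertex has an almost sure limiting frequency. Either these frequencies sum to one and the multigraph is asymptotically edge-exchangeable, or they all vanish. For regular arrivals and decay function $f$, the first case occurs exactly when $\sum_n(\sum_{d\le n}d f(d))^{-1}<\infty$. In the second case, the only possible power-law degree exponent is $3/2$. The same test decides whether the communities of DNND persist. Finally, we prove the double power law suggested by simulations of DNND. With window length $\lambda$ and discount $\sigma$, the degree tail changes from $k^{-\sigma/2}$ to $k^{-\sigma}$ near $k=\lambda^2$.

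## 1 Introduction

A record of emails, messages or calls is a growing multigraph, with one edge for each interaction. A model for such data should be sparse, have heavy-tailed degrees, and allow behavior to change over time. Edge-exchangeable models [2, 3, 4] can meet the first two requirements, but they draw every edge from the same random distribution.

Ghalebi et al. [1] addressed the third requirement with the distance-dependent Chinese restaurant process (ddCRP) [5], which discounts each past interaction by a decay function of its age. They gave conditions for sparsity, both for a basic multigraph and for the hierarchical model DNND. They also saw what looked like a double power law in simulated degrees, and left its study open.

Sparsity does not tell us whether these models do what they were designed to do. Discounting the past might make the network change forever, or it might only delay convergence to a static model. We determine which happens, and what each outcome implies for degrees and communities. The main tool is a property of any copying rule that favors recent observations: the ancestral line of a late observation can be stopped at an exactly uniform point among the first $N$.

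**Contributions:** (1) We prove a strong law and a zero–one law for the sequential ddCRP and its multigraph, with a series test separating the two outcomes (Theorems 1 and 2). (2) We show that, under regular arrivals, any power-law exponent other than $3/2$ forces the basic multigraph to become static (Theorem 3). (3) We extend the dichotomy to DNND (Theorem 4). (4) We find the degree tail of DNND up to constants, uniformly in the degree and the window length, which establishes the double power law (Theorem 5).

## 2 Background and related work

We first recall the exchangeable theory (Section 2.1) and the ddCRP (Section 2.2). We then discuss related work on ancestral lines (Section 2.3) and power laws (Section 2.4).

### 2.1 Edge-exchangeable multigraphs

The basic edge-exchangeable multigraph draws edges independently from $Q\otimes Q$, for a random discrete distribution $Q$ [2, 3]. Mixtures of product distributions add communities [4]. The limit theory of these models rests on Kingman's theorem that the blocks of an exchangeable partition have limiting frequencies [6].

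We use two standard facts [7, Chapter 3].

- In a Chinese restaurant process with concentration $\alpha$, the block of a given customer has a $\mathrm{Beta}(1,\alpha)$ frequency. Given that frequency, the other customers belong to the block independently.
- In a sample from a Pitman–Yor process with discount $\sigma\in(0,1)$, the number of distinct values tends to infinity. The proportion of them seen exactly $g$ times tends almost surely to $\mathbb P(\Gamma=g)$, where $\mathbb E x^\Gamma=1-(1-x)^\sigma$.

### 2.2 Distance-dependent Chinese restaurant process

In the sequential ddCRP [5], each observation either starts a cluster or copies an earlier observation, chosen with a weight that decreases with its age. Window decay gives an urn with deterministic deletion. Caron et al. [8] showed that such deletion preserves the exchangeable law of the retained observations, an idea we use in Theorem 5.

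We know of no analogue of Kingman's theorem for general decay functions. Existing routes to asymptotic exchangeability assume that the predictive distributions form a martingale [9] or an almost supermartingale [10]. We instead construct a supermartingale from a different weighting of the past. The opposite behavior, in which the largest cluster has size $o(n)$, is called *microclustering* [11, 12].

### 2.3 Ancestral lines

Our test asks whether an ancestral line comes down from infinity. In this it resembles Schweinsberg's criterion for coalescents [13] and Donnelly's work on populations of varying size [14]. For $f(d)=1/d$ the line is the harmonic descent chain, whose hitting probabilities were shown to converge by Aldous, Janson and Li [15]. Our stopping rule is an instance of the filling scheme [16]. Expanding a copying process along ancestral lines follows Hammond and Sheffield [17].

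### 2.4 Power laws

Bertoin [18] analyzes a version of Simon's model with fading memory through branching processes. O'Brien and Gleeson [19] find the exponent $3/2$, with an exponential cutoff, in a related model. Both models have a constant innovation probability. Angel et al. [20] obtain critical Poisson and continuous-time branching limits for recursive trees with limited memory, and limits of the same two kinds appear in Theorem 3. Ayed, Lee and Caron [21] construct exchangeable models with double power laws by building two exponents into a Lévy measure. In DNND, the second exponent comes from the dynamics.

## 3 Long-run behavior of sparse, dynamic multigraphs

Let $t_1\le t_2\le\cdots$ be arrival times, and let $f:[0,\infty)\to[0,1]$ be non-increasing. The bound $f\le1$ is only a normalization. Put

$$w(n,j)=f(t_n-t_j),\qquad W_n=\sum_{j<n}w(n,j).$$

At step $n$ we make $b$ conditionally independent draws from

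$$Q_n=\frac{\theta\,\Theta+\sum_{j<n}w(n,j)\,\mu_j}{\theta+W_n}.\tag{1}$$

Here $\mu_j$ is the empirical distribution of the draws at step $j$, $\Theta$ is a diffuse distribution on vertices, and $\theta=\tau/b$ for a concentration parameter $\tau>0$. The case $b=1$ is the sequential ddCRP. The case $b=2$ is the multigraph of [1, Section 3], whose two draws are the sender and the recipient.

Write $\deg_n(v)$ for the number of draws of $v$ up to step $n$, and $\mathcal V_n$ for the set of vertices seen by then. Total variation distance is denoted by $\|\cdot\|$.

**Assumption 1.** $W_n>0$ for all $n\ge2$.

We assume this throughout. If $W_n=0$, nothing before step $n$ is ever copied again, and the process simply restarts there.

Define the *clock* of the model by

$$T(1)=0,\qquad \sum_{j<n}w(n,j)\big(T(n)-T(j)\big)=1\quad(n\ge2).\tag{2}$$

We will see that $T$ is non-decreasing. Its limit $\kappa\in(0,\infty]$ is deterministic and does not depend on $\tau$ or $b$.

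**Theorem 1 (zero–one law).** *Almost surely, every vertex $v$ has a limiting frequency $\pi_v=\lim_n\deg_n(v)/(bn)$.*

*(a) If $\kappa<\infty$, then $\sum_v\pi_v=1$ almost surely, and $Q=\sum_v\pi_v\delta_v$ satisfies $\mathbb E\|Q_n-Q\|\to0$. For each $k$, the law of the draws at steps $n+1,\dots,n+k$ converges in total variation to that of $bk$ conditionally independent draws from $Q$.*

*(b) If $\kappa=\infty$, then almost surely $\pi_v=0$ for all $v$, and $\mathbb E Q_n(\mathcal V_L)\to0$ for every $L$.*

In case (a) we say that the model *freezes*, since its late edges form an edge-exchangeable multigraph. In case (b) it *turns over*, since every set of early vertices loses its influence. To decide between the cases, put

$$M_n=\sum_{j<n}(n-j)\,w(n,j),\qquad I_k=(2^k,2^{k+1}].$$

**Theorem 2 (series test).** *For all decay functions and arrival times,*

$$\frac13\sum_{k\ge0}\frac{2^k}{\max_{n\in I_k}M_n}\;\le\;\kappa\;\le\;3\sum_{k\ge0}\frac{2^k}{\min_{n\in I_k}M_n}.\tag{3}$$

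*In particular, if the gaps $t_{n+1}-t_n$ are non-increasing, the model freezes if and only if $\sum_{n\ge2}1/M_n<\infty$. For $t_n=n$ this condition is*

$$\sum_{n\ge1}\frac1{\sum_{d\le n}d\,f(d)}<\infty.\tag{4}$$

*If $t_n=n$ and (4) fails, then $\max_v\deg_n(v)/n\to0$ in probability.*

Under regular arrivals, every sequential ddCRP therefore either freezes or has the microclustering property.

**Remark.** With $t_n=n$, the window, exponential and logistic decays turn over. A decay $f(d)\sim(\log d)^a/d$ freezes exactly when $a>1$. Accelerating arrivals can freeze even a fixed window. If $t_n=n^{1/p}$ with $p\ge1$, then $M_n\asymp n^{2-2/p}$, so the window model freezes exactly when $p>2$.

We next consider degrees. Let $N_k(n)$ count the vertices of degree $k$ at step $n$. A deterministic distribution $(p_k)$ is the *limiting degree distribution* if $N_k(n)/|\mathcal V_n|\to p_k$ in probability for each $k$.

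**Theorem 3 (degrees).** *Let $t_n=n$.*

*(a) Suppose the model turns over and has a limiting degree distribution. If $\sum_df(d)<\infty$, then $p_k$ decays exponentially. If $\sum_df(d)=\infty$, then*

$$p_k=\frac{e^{-k}k^{k-1}}{k!}\sim\frac{k^{-3/2}}{\sqrt{2\pi}}.$$

*The second case occurs for $f(d)=1/(1+d)$.*

*(b) If $f(d)\sim c\,d^{-\beta}$ with $c>0$ and $1/2<\beta<1$, then the model freezes. It has a limiting degree distribution, and $\sum_{j>k}p_j\sim c_\beta k^{-\beta}$ for some $c_\beta\in(0,\infty)$.*

The decay functions in (b) satisfy the sparsity condition of [1]. So the basic model can be sparse with a tunable power law, but by (a) it can do this only by freezing. The proofs are in Appendix A.

## 4 Long-run behavior of structured multigraphs

DNND [1] has three layers. We use the same decay function throughout, as in the experiments of [1].

1. Edges are assigned to communities $z_1,z_2,\dots$ by a ddCRP with concentration $\alpha>0$.
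2. Within each community, senders and recipients are assigned to tables by two independent ddCRPs with concentration $\tau>0$.
3. Each table receives a vertex drawn independently from $H\sim\mathrm{PY}(\gamma,\sigma,\Theta)$. The vertices and $H$ are independent of the seating.

A community sees an irregular random subsequence of the arrival times, so we need the full generality of Theorem 1. Let $\widehat G_n=n^{-1}\sum_{i\le n}\delta_{(s_i,r_i)}$ be the empirical distribution of the edges.

**Theorem 4 (communities).** *The following limits hold in total variation, in probability.*

*(a) If $\kappa<\infty$, then $\widehat G_n\to\sum_k\pi_k\,Q^s_k\otimes Q^r_k$. Here the $\pi_k$ are the community frequencies, which sum to one, and $Q_k^s,Q_k^r$ are the limiting sender and recipient distributions of community $k$.*

*(b) If $t_n=n$ and $\kappa=\infty$, then $\widehat G_n\to H\otimes H$.*

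Under regular arrivals, case (b) covers all three decay functions used in [1]. Their communities are transient and leave no trace in the limiting edge frequencies. The dynamics do, however, leave a trace in the degrees.

**Theorem 5 (double power law).** *Let $t_n=n$, let $f(d)=\mathbf 1[d\le\lambda]$ for an integer $\lambda\ge1$, and let $0<\sigma<1$. Then DNND has a limiting degree distribution. A random variable $D$ with this distribution satisfies*

$$\mathbb P(D>k)\asymp\left(\frac{\log(1+\lambda/\sqrt k)}{\sqrt k\,\log(1+\lambda)}\right)^{\sigma}\qquad\text{for all }k,\lambda\ge1,\tag{5}$$

*where the constants depend only on $\alpha,\tau,\sigma$.*

In particular, for any fixed $\varepsilon>0$,

$$\mathbb P(D>k)\asymp\begin{cases}k^{-\sigma/2},&k\le\lambda^{2-\varepsilon},\\[2pt] \big(\lambda/\log(1+\lambda)\big)^{\sigma}\,k^{-\sigma},&k\ge\lambda^2.\end{cases}$$

Informally, a table grows like a critical branching process until it has about $\lambda^2$ members, and each vertex collects a heavy-tailed number of tables. The change of slope is visible only when observed degrees exceed $\lambda^2$. This fits its appearance for short windows in [1]. Both theorems are proved in Appendix A.

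## 5 Discussion

Discounting the past does not by itself keep a network dynamic. One deterministic quantity decides the matter, and it can be computed from the decay function and the arrival times. Under regular arrivals, the basic model cannot combine turnover with a tunable power law. DNND obtains a tunable power law from its static base measure, and its dynamics add a second exponent.

Several questions remain. We prove convergence of the predictive distributions in mean, and have not determined when it holds almost surely. Theorem 5 uses an exchangeability property special to window decay. We expect the same two exponents for exponential and logistic decay, but have not proved this.

## Broader impacts

This work is theoretical. It shows that weighting by recency can still give early participants a permanent share of all activity. Designers who rely on such weighting to limit entrenchment should check that the weights decay fast enough for the rate at which their data arrive.

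## References

[1] E. Ghalebi, H. Mahyar, R. Grosu, G. W. Taylor and S. A. Williamson. A nonparametric Bayesian model for sparse dynamic multigraphs. arXiv:1910.05098, 2019.

[2] D. Cai, T. Campbell and T. Broderick. Edge-exchangeable graphs and sparsity. *NeurIPS*, 2016.

[3] H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. *JASA*, 2018.

[4] S. A. Williamson. Nonparametric network models for link prediction. *JMLR*, 2016.

[5] D. M. Blei and P. I. Frazier. Distance dependent Chinese restaurant processes. *JMLR*, 2011.

[6] J. F. C. Kingman. The representation of partition structures. *J. London Math. Soc.*, 1978.

[7] J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

[8] F. Caron, M. Davy and A. Doucet. Generalized Pólya urn for time-varying Dirichlet process mixtures. *UAI*, 2007.

[9] P. Berti, L. Pratelli and P. Rigo. Limit theorems for a class of identically distributed random variables. *Ann. Probab.*, 2004.

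[10] M. Battiston and L. Cappello. Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967, 2026.

[11] J. Miller, B. Betancourt, A. Zaidi, H. Wallach and R. C. Steorts. Microclustering: when the cluster sizes grow sublinearly with the size of the data set. arXiv:1512.00792, 2015.

[12] G. Di Benedetto, F. Caron and Y. W. Teh. Non-exchangeable random partition models for microclustering. arXiv:1711.07287, 2017.

[13] J. Schweinsberg. A necessary and sufficient condition for the Λ-coalescent to come down from infinity. *Electron. Commun. Probab.*, 2000.

[14] P. Donnelly. A genealogical approach to variable-population-size models in population genetics. *J. Appl. Probab.*, 1986.

[15] D. J. Aldous, S. Janson and X. Li. The harmonic descent chain. arXiv:2405.05102, 2024.

[16] H. Rost. The stopping distributions of a Markov process. *Invent. Math.*, 1971.

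[17] A. Hammond and S. Sheffield. Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields*, 2013.

[18] J. Bertoin. A version of Herbert A. Simon's model with slowly fading memory and its connections to branching processes. arXiv:1901.08311, 2019.

[19] J. D. O'Brien and J. P. Gleeson. Memory-cognizant generalization to Simon's random-copying neutral model. arXiv:2102.11705, 2021.

[20] O. Angel, S. Bhamidi, S. Donderwinkel, N. Maitra and A. Sakanaveeti. Evolution of recursive trees with limited memory. arXiv:2510.18856, 2025.

[21] F. Ayed, J. Lee and F. Caron. Beyond the Chinese restaurant and Pitman–Yor processes: statistical models with double power-law behavior. *ICML*, 2019.

[22] O. Nerman. On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete*, 1981.

# Supplementary material

## A Proofs

### A.1 Ancestral lines

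Model (1) can be generated by independent choices of parent. A draw at step $n$ is a new vertex with probability $\theta/(\theta+W_n)$. It copies a given draw of step $j<n$ with probability $w(n,j)/(b(\theta+W_n))$.

Let $X$ be the continuous-time Markov chain that jumps from $n$ to $j<n$ at rate $w(n,j)$, and let $\mathbf e$ be an independent exponential time of rate $\theta$. The ancestral line of a draw at step $n$ has the law of the states that $X$, started at $n$, visits before $\mathbf e$. Note that $w(n,j)$ is non-decreasing in $j$ and non-increasing in $n$.

Let $\zeta_L$ be the time at which $X$ enters $[L]=\{1,\dots,L\}$. For the chain started at $n$, let $\nu_{n,L}$ be the law of $X(\zeta_L)$, and let $a(n,m)$ be the probability of visiting $m$. These definitions ignore $\mathbf e$. By (2), $T(n)=\mathbb E_n\zeta_1$. More generally,

$$\mathbb E_n\zeta_L=\sum_{L<m\le n}\frac{a(n,m)}{W_m}.$$

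Put $\bar T(N)=N^{-1}\sum_{i\le N}T(i)$ and $\bar a_N(m)=N^{-1}\sum_{i\le N}a(i,m)$.

**Lemma 1 (uniform ancestor).** *Start $X$ at $n\ge N$. There is a randomized stopping time in $[\zeta_N,\zeta_1]$ at which $X$ is uniform on $[N]$. Consequently the limits $\nu_L=\lim_n\nu_{n,L}$ and $a(m)=\lim_na(n,m)$ exist, and for $n\ge L$ and all $N,m$,*

$$\|\nu_{n,L}-\nu_L\|\le L/n,\qquad \bar a_N(m)\le a(m),\qquad \mathbb E_n\zeta_L\le T(n)-\bar T(L).\tag{6}$$

*Proof.* We choose the probability of stopping on arrival at $m$, for $m=N,N-1,\dots,1$ in turn. Let $u_m(j)$ be the probability that the chain enters $[m]$ at $j$ without having been stopped above $m$. We maintain that $u_m$ is non-decreasing on $[m]$ and has total mass $m/N$.

This holds for $m=N$, because $\nu_{n,N}$ is either $\delta_N$ or a non-negative combination of the functions $w(i,\cdot)$ with $i>N$. If it holds for $m$, then $u_m(m)\ge1/N$. Stop at $m$ with probability $1/(Nu_m(m))$, which removes mass exactly $1/N$. For $m\ge2$ we get

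$$u_{m-1}(j)=u_m(j)+\big(u_m(m)-1/N\big)\frac{w(m,j)}{W_m},$$

which is non-decreasing and has mass $(m-1)/N$. This constructs the stopping time.

By the strong Markov property, for $L\le N\le n$,

$$\nu_{n,L}\ge\frac1N\sum_{L<i\le N}\nu_{i,L}.$$

The right side has mass $1-L/N$ and does not depend on $n$. Hence $\|\nu_{n,L}-\nu_{n',L}\|\le L/N$ for $n,n'\ge N$. This gives the limit $\nu_L$ and the first bound in (6), and $a(m)=\nu_m(m)$. The strong Markov property also gives $a(n,m)\ge\bar a_N(m)$ and $T(n)\ge\mathbb E_n\zeta_N+\bar T(N)$, which yield the other two bounds. ∎

**Lemma 2 (persistence).** *$T$ is non-decreasing, and for $n>L$,*

$$e^{-\theta(T(n)-\bar T(L))}\le\mathbb E Q_n(\mathcal V_L)\le\frac1{1+\theta\,(T(n)-T(L))}.$$

*Proof.* Suppose $T(1)\le\dots\le T(n)$. Since $w(n+1,j)\le w(n,j)$, we have $\sum_{j\le n}w(n+1,j)(T(n)-T(j))\le1$. Subtracting this from (2) at $n+1$ gives $T(n+1)\ge T(n)$.

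Next, $h:=\mathbb E Q_n(\mathcal V_L)=\mathbb P_n(\zeta_L<\mathbf e)=\mathbb E_ne^{-\theta\zeta_L}$. The lower bound follows from Jensen's inequality and (6). For the upper bound, stop $X$ at $\zeta_L\wedge\mathbf e$, which has mean $(1-h)/\theta$. By monotonicity of $T$,

$$T(n)\le(1-h)/\theta+hT(L)+(1-h)T(n).$$

Rearranging proves the claim. ∎

**Lemma 3 (collisions).** *Start $X$ from a distribution $u$ on $[N]$, and kill it at rate $\theta'\ge0$. Let $u_m(j)$ be the probability that it enters $[m]$ at $j$ while alive, and put $a_m=u_m(m)$. For $1\le L<N$, and also for $L=0$ if $\theta'>0$,*

$$\sum_{L<m\le N}a_m^2\le\sum_ju(j)^2+2\sum_{L<m\le N}\frac{a_m}{\theta'+W_m}\sum_{j<m}w(m,j)\,u_{m-1}(j).$$

*Proof.* For $j<m$ we have $u_{m-1}(j)-u_m(j)=a_mw(m,j)/(\theta'+W_m)$. Using $x^2-y^2\le2x(x-y)$,

$$a_m^2+\sum_ju_{m-1}(j)^2-\sum_ju_m(j)^2\le\frac{2a_m}{\theta'+W_m}\sum_{j<m}w(m,j)\,u_{m-1}(j).$$

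Sum over $m$, and note that $u_N=u$. ∎

Take $N=n$, $u=\delta_n$ and $\theta'=0$. Since $w\le1$ and $a(n,n)=1$, we obtain

$$\sum_{L<m<n}a(n,m)^2\le2\,\mathbb E_n\zeta_L.\tag{7}$$

### A.2 The zero–one law

**Theorem 1, restated.** *Limiting frequencies exist almost surely. If $\kappa<\infty$, they sum to one and determine the limiting law of the draws. If $\kappa=\infty$, they vanish, as does the predictive mass of each $\mathcal V_L$.*

*Proof.* **Step 1: a supermartingale.** Fix $L_0$ and a set $A\subseteq\mathcal V_{L_0}$ determined by the first $L_0$ steps. Put $x_m=\mu_m(A)$. Since $\Theta(A)=0$, for $m>L_0$ we have

$$x_m=\sum_{j<m}\frac{w(m,j)}{W_m}x_j+\xi_m-\ell_m,\qquad \xi_m=x_m-Q_m(A),\quad \ell_m=\frac{\theta\, Q_m(A)}{W_m}.$$

The $\xi_m$ are martingale differences bounded by one, and the $\ell_m$ are non-negative and predictable. Write $\nu(x)=\sum_j\nu(j)x_j$. Induction on $n$ gives, for $n>L\ge L_0$,

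$$x_n=\nu_{n,L}(x)+\sum_{L<m\le n}a(n,m)(\xi_m-\ell_m).\tag{8}$$

Define $Y_m=\nu_m(x)\in[0,1]$. The Markov property gives $\nu_{m-1}(j)=\nu_m(j)+a(m)w(m,j)/W_m$ for $j<m$. Therefore

$$Y_m-Y_{m-1}=a(m)(\xi_m-\ell_m).$$

So $(Y_m)_{m\ge L_0}$ is a bounded supermartingale, and it converges almost surely and in $L^1$ to some $Y_\infty$. We also have

$$\mathbb EY_m^2\ge\mathbb EY_{m-1}^2-2a(m)\mathbb E\ell_m+a(m)^2\mathbb E\xi_m^2.$$

Summing the last two displays in expectation yields

$$\sum_{m>L_0}a(m)\,\mathbb E\ell_m\le1,\qquad\sum_{m>L_0}a(m)^2\,\mathbb E\xi_m^2\le3.\tag{9}$$

**Step 2: the strong law.** Let $\bar x_N=N^{-1}\sum_{n\le N}x_n$. Averaging (8) and using the first bound in (6),

$$|\bar x_N-Y_L|\le\frac LN\Big(1+\log\frac NL\Big)+\Big|\sum_{L<m\le N}\bar a_N(m)\xi_m\Big|+\sum_{L<m\le N}\bar a_N(m)\ell_m.$$

Fix $q>1$ and an integer $r\ge1$, and put $N_i=\lfloor q^i\rfloor$. For large $i$, take $N=N_i$ and $L=N_{i-r}$. Each $m$ lies in at most $r$ of the intervals $(L,N]$.

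Because $\bar a_N(m)\le a(m)$, (9) shows that the second moments of the middle term are summable in $i$. So are the means of the last term. Both terms therefore tend to zero almost surely, and

$$\limsup_i|\bar x_{N_i}-Y_\infty|\le q^{-r}(1+r\log q).$$

Letting $r\to\infty$ gives $\bar x_{N_i}\to Y_\infty$. Between $N_i$ and $N_{i+1}$, the average changes by at most $q-1+o(1)$. Letting $q\downarrow1$ along a sequence gives $\bar x_N\to Y_\infty$ almost surely. Taking $A$ to be the vertex of each draw in turn proves that all frequencies exist.

**Step 3: their sum.** Clearly $\sum_v\pi_v\le1$. By bounded convergence, $\mathbb E\sum_{v\in\mathcal V_L}\pi_v$ is the Cesàro limit in $n$ of $\mathbb EQ_n(\mathcal V_L)$. If $\kappa=\infty$, Lemma 2 gives $\mathbb EQ_n(\mathcal V_L)\to0$, which proves (b).

If $\kappa<\infty$, put $\varepsilon_L=\kappa-\bar T(L)$, which tends to zero. Lemma 2 gives $\mathbb E\sum_v\pi_v\ge e^{-\theta\varepsilon_L}$ for every $L$. Hence $\sum_v\pi_v=1$ almost surely.

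**Step 4: prediction.** Let $\kappa<\infty$. Subtract $\xi_n$ from both sides of (8). Using (6), (7) and $\ell_m\le\theta/W_m$, we get

$$\mathbb E|Q_n(A)-Y_L|\le L/n+\sqrt{2\varepsilon_L}+\theta\varepsilon_L.$$

Let $n\to\infty$ and then $L\to\infty$. This shows that $Q_n(\{v\})\to\pi_v$ in $L^1$ for the vertex $v$ of each draw. Index the vertices by the draws that introduced them. Dominated convergence gives

$$\mathbb E\|Q_n-Q\|=\mathbb E\sum_v\big(\pi_v-Q_n(\{v\})\big)_+\to0.$$

Finally, couple the draws at steps $n+1,\dots,n+k$, one at a time, with independent draws from $Q_{n+1}$. The coupling fails with probability at most $b\sum_{i\le k}\mathbb E\|Q_{n+i}-Q_{n+1}\|$. Replacing $Q_{n+1}$ by $Q$ changes the law by at most $bk\,\mathbb E\|Q_{n+1}-Q\|$. Both errors tend to zero. ∎

### A.3 The series test

**Theorem 2, restated.** *The bounds (3) hold. For non-increasing gaps, $\kappa<\infty$ if and only if $\sum1/M_n<\infty$. If $t_n=n$ and $\kappa=\infty$, the largest degree is $o(n)$ in probability.*

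*Proof.* **Upper bound.** Put $W(n,i)=\sum_{j\le i}w(n,j)$. This is non-decreasing in $i$, and $\sum_{i<n}W(n,i)=M_n$. Define

$$\Delta_i=2\max_{i<n\le2i}\frac1{M_n},\qquad\Phi(n)=\sum_{i<n}\Delta_i.$$

Then

$$\sum_{j<n}w(n,j)\big(\Phi(n)-\Phi(j)\big)=\sum_{i<n}W(n,i)\Delta_i\ge\frac2{M_n}\sum_{n/2\le i<n}W(n,i)\ge1.$$

Comparison with (2) gives $T\le\Phi$ by induction. For $2^k\le i<2^{k+1}$ we have $(i,2i]\subseteq I_k\cup I_{k+1}$. Summing the $\Delta_i$ now gives the upper bound in (3).

**Lower bound.** Let $L=2^k$. At a state $n\in I_k$, the process $(X-L)_+$ decreases at mean rate at most $M_n$. By Dynkin's formula and (6),

$$\frac L{\max_{n\in I_k}M_n}\le\mathbb E_{2L}\zeta_L\le T(2L)-T(L)+\sum_{i<L}\frac iL\big(T(i+1)-T(i)\big).$$

Sum over $k$. The differences $T(2L)-T(L)$ contribute $\kappa$. The remaining terms contribute at most $2\kappa$, because $\sum_{k:2^k>i}i/2^k\le2$.

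If the gaps are non-increasing, then $w(n+1,j+1)\ge w(n,j)$, so $M_n$ is non-decreasing. By Cauchy condensation, both series in (3) then converge or diverge with $\sum1/M_n$.

**Microclustering.** Let $t_n=n$ and $\kappa=\infty$. Then $f(d)\to0$, since otherwise $M_n\asymp n^2$.

An ancestral line follows a path $n=n_0>\dots>n_r=m$ with probability $\prod_if(n_{i-1}-n_i)/(\theta+W_{n_{i-1}})$. Shifting the path down by $m-1$ can only increase this product. By Lemma 2, a line from $n$ therefore visits $m$ with probability at most $1/(1+\theta T(n-m+1))$.

Apply Lemma 3 with $u$ uniform on $[N]$, $\theta'=\theta$ and $L=0$. We have just shown that

$$\max_ma_m\le\eta_N:=\frac1N\sum_{i\le N}\frac1{1+\theta T(i)}\to0.$$

Also $u_{m-1}(j)\le a_j$, and $\sum_ma_m\theta/(\theta+W_m)=1$. Splitting the inner sum according to whether $m-j\le R$ gives

$$\sum_ma_m^2\le\frac1N+\frac2\theta\big(R\eta_N+f(R)\big).$$

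Letting $N\to\infty$ and then $R\to\infty$ shows that $\sum_ma_m^2\to0$.

Now pick two of the first $bN$ draws independently and uniformly. They share a vertex only if their ancestral lines visit a common step. Reveal the lines by always advancing the later one. Until they meet, they use different parent choices and so move independently. Hence

$$\mathbb E\sum_v\Big(\frac{\deg_N(v)}{bN}\Big)^2\le\sum_ma_m^2\to0,$$

which proves the claim. ∎

### A.4 Degrees in the basic model

**Theorem 3, restated.** *Let $t_n=n$. Under turnover, a limiting degree distribution has exponential tails if $f$ is summable, and otherwise equals $e^{-k}k^{k-1}/k!$. For $f(d)\sim cd^{-\beta}$ with $1/2<\beta<1$, the model freezes and has a limiting degree tail asymptotic to $c_\beta k^{-\beta}$.*

*Proof.* Put $Z_m=\theta+W_m$ and $K_n=\sum_{m\le n}1/Z_m$. The count $|\mathcal V_n|$ is a sum of independent Bernoulli variables with total mean $b\theta K_n\to\infty$. Thus $|\mathcal V_n|/(b\theta K_n)\to1$ in $L^2$.

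Let $D_{m,n}$ count the descendants up to step $n$ of a given draw at step $m$, including that draw. It is independent of whether the draw is a new vertex. Any limiting degree distribution therefore satisfies

$$p_k=\lim_n\frac{\mathbb EN_k(n)}{b\theta K_n}=\lim_n\sum_{m\le n}\frac{\mathbb P(D_{m,n}=k)}{Z_mK_n}.\tag{10}$$

Conversely, changing one parent choice changes $N_k(n)$ by at most two, so $\operatorname{Var}N_k(n)=O(n)$ by the Efron–Stein inequality. If $K_n/\sqrt n\to\infty$, existence of the limits in (10) thus implies convergence in probability.

**Summable decay.** Let $\Lambda=\sum_{d\ge1}f(d)<\infty$, and put $\chi=\Lambda/(\Lambda+\theta/2)<1$. Take $m$ so large that $\Lambda/Z_m\le\chi$. Give each descendant at a step $j\le n$ the weight $\Lambda^{-1}\sum_{d>n-j}f(d)$, and let $R_n$ be the total weight.

Then $R_{n+1}-R_n=I-y$. Here $y$ is the sum of $f(n+1-j)/\Lambda$ over existing descendants, and the number $I$ of new descendants is conditionally binomial with mean at most $\chi y$. Choose $s,\eta>0$ with $\chi(e^{s+\eta}-1)\le s$. Then $\exp(\eta D_{m,n}+sR_n)$ is a supermartingale in $n$, so $\mathbb Ee^{\eta D_{m,n}}\le e^{\eta+s}$. By (10), $p_k\le e^{\eta+s}e^{-\eta k}$.

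**A branching approximation.** Suppose $m,n\to\infty$ with $Z_m\to\infty$ and $Z_n/Z_m$ bounded. Reveal the children of one descendant at a time, stopping if more than $k$ descendants are found.

A draw at step $j+d$ copies a given draw at step $j$ with probability $f(d)/(bZ_{j+d})$. These probabilities are at most $1/Z_m$, and their sum is at most $Z_n/Z_m$. Earlier revelations exclude at most $k$ draws. They multiply the other probabilities by $1+O(k/Z_m)$ and preserve independence. Poisson approximation now shows that $\mathbb P(D_{m,n}=k)$ is within $o(1)$ of its value for the branching process in which an individual at step $j$ has independent $\mathrm{Poisson}(f(d)/Z_{j+d})$ numbers of children at the steps $j+d$.

**Non-summable decay with turnover.** Here $Z_n\to\infty$. Put $\omega_n=n/(Z_nK_n)\le1$. We claim that $\limsup_n\omega_n=1$.

Suppose instead that $\omega_n\le1-\delta$ for all large $n$, where $0<\delta<1$. Since $K_{n-1}/K_n=1-\omega_n/n$, we get $K_n=O(n^{1-\delta})$. Splitting the following sum at $d=n^{1/4}$,

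$$\delta n\le Z_nK_n-n=\sum_{d<n}f(d)K_d=O\big(n^{1/2}+n^{-\delta/4}M_n\big).$$

So $M_n$ is at least of order $n^{1+\delta/4}$. By Theorem 2 the model freezes, a contradiction.

Pass to a subsequence along which $\omega_n\to1$. Each weight $1/(Z_mK_n)$ in (10) is at least $\omega_n/n$, so the weights approach the uniform distribution on $[n]$ in total variation. Also,

$$\frac1n\sum_{m\le n}\Big(\frac{Z_n}{Z_m}-1\Big)=\frac1{\omega_n}-1\to0.$$

By monotonicity, $Z_{\lceil\varepsilon n\rceil}/Z_n\to1$ for every $\varepsilon\in(0,1)$.

It follows that, uniformly for $j\in[\varepsilon n,(1-\varepsilon)n]$, the mean number of children born by step $n$ tends to one. For each $\varepsilon'>0$, the mean number born more than $\varepsilon'n$ steps after $j$ tends to zero. Thus, for $m\in[2\varepsilon n,(1-2\varepsilon)n]$, the variable $D_{m,n}$ converges in law to the total progeny of a $\mathrm{Poisson}(1)$ Galton–Watson tree. That law is $e^{-k}k^{k-1}/k!$, and (10) identifies it with $p_k$.

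For $f(d)=1/(1+d)$ we have $K_n\sim n/\log n$ and $\omega_n\to1$ along the whole sequence, so the limit does exist.

**Power decay.** Here $M_n\asymp n^{2-\beta}$, so the model freezes. We have $Z_n\sim cn^{1-\beta}/(1-\beta)$ and $K_n\asymp n^\beta\gg\sqrt n$. Under the weights in (10), $m/n$ converges in law to the density $\beta x^{\beta-1}$ on $(0,1)$.

In the time coordinate $\log(j/m)$, the approximating branching process converges to one in which each individual reproduces at the ages of a Poisson process with intensity

$$\Pi(ds)=(1-\beta)(1-e^{-s})^{-\beta}\,ds.$$

Let $\mathcal Z(t)$ count its individuals born by time $t$. The limiting degree distribution exists and is given by

$$p_k=\int_0^1\beta x^{\beta-1}\,\mathbb P\big(\mathcal Z(\log(1/x))=k\big)\,dx.$$

The intensity is non-lattice, with $\int e^{-s}\Pi(ds)=1$ and $\int se^{-s}\Pi(ds)<\infty$. The sum of $e^{-s}$ over one individual's reproduction ages has finite variance. Under these conditions, $e^{-t}\mathcal Z(t)$ converges in $L^1$ to a variable $\mathcal W$ with $0<\mathbb E\mathcal W<\infty$ [22, Section 3]. Hence

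$$k^\beta\sum_{j>k}p_j=\int_0^k\beta y^{\beta-1}\,\mathbb P\big(\mathcal Z(\log(k/y))>k\big)\,dy\longrightarrow\mathbb E\mathcal W^\beta\in(0,\infty).$$

Dominated convergence applies because Markov's inequality bounds the probability by $\min(1,C/y)$. ∎

### A.5 Communities

**Theorem 4, restated.** *If $\kappa<\infty$, then $\widehat G_n\to\sum_k\pi_kQ_k^s\otimes Q_k^r$. If $t_n=n$ and $\kappa=\infty$, then $\widehat G_n\to H\otimes H$.*

*Proof.* (a) Label each community by the index of its first edge. By Theorem 1, the community frequencies exist and sum to one.

Given $z$, the tables of community $k$ follow ddCRPs along that community's arrival times. These satisfy Assumption 1, because an edge can only join a community of positive weight. Let $T^z(n)$ be the clock of the community of edge $n$, evaluated at that edge, and let $\kappa_k$ be its limit along community $k$. We show that $\kappa_k<\infty$ whenever $\pi_k>0$.

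Generate $z$ by parent choices, and put $C_m=\sum_{j<m:\,z_j=z_m}w(m,j)$. Given $z$, the parents are independent. An edge $m$ that does not start a community has parent $j$ in its community with probability $w(m,j)/C_m$. So $T^z(n)$ is the conditional mean of the sum of $1/C_m$ along the ancestral line of $n$, omitting the first edge of the community.

The event that this line visits $m$ depends only on parent choices after $m$, and has probability at most $a(n,m)$. Edge $m>k$ joins community $k$ with conditional probability equal to that community's weight divided by $\alpha+W_m$. Therefore

$$\mathbb E\big[T^z(n);\,z_n=k\big]\le\sum_{k<m\le n}a(n,m)\,\mathbb E\big[C_m^{-1};\,z_m=k\big]\le\sum_{k<m\le n}\frac{a(n,m)}{\alpha+W_m}\le\kappa.$$

Average over $n$ and apply Fatou's lemma. This gives $\mathbb E[\pi_k\kappa_k;\,\pi_k>0]\le\kappa$, as required.

Now apply Theorem 1(a), conditionally on $z$, within each community with $\pi_k>0$. Its sender and recipient seatings are independent. So the predictive probability of any fixed pair of tables converges in $L^1$ to the product of their frequencies. By the law of large numbers for bounded martingale differences, the empirical frequency of the pair within the community has the same limit in probability.

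After multiplication by $\pi_k$, these limits sum to one over all communities and pairs. Scheffé's lemma gives convergence in total variation. Replacing tables by their vertices cannot increase that distance.

(b) Condition on $H$ and on the seating. Each edge has law $H\otimes H$, and edges in different communities are independent. For any two atoms $u,v$ of $H$, the variable $\widehat G_n(\{(u,v)\})$ thus has conditional mean $H(\{u\})H(\{v\})$. Its conditional variance is at most the largest community size divided by $n$, which tends to zero by Theorem 2. Scheffé's lemma completes the proof. ∎

### A.6 The double power law

**Theorem 5, restated.** *With regular arrivals and window decay, DNND has a limiting degree distribution whose tail satisfies (5), uniformly in $k$ and $\lambda$.*

*Proof.* All constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,\tau,\sigma$. Put $G(x)=x\log(1+1/x)$. This function is increasing, and $G(cx)\le cG(x)$ for $c\ge1$.

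**Step 1: a window is exchangeable.** The *pattern* of a set of edges consists of its partitions into communities, sender tables and recipient tables. When $f\equiv1$, the pattern is exchangeable.

In the window model, a new edge is seated relative to the last $\lambda$ edges by exactly the rule for $f\equiv1$. Deleting the oldest edge preserves the exchangeable law. By induction, any $\lambda+1$ consecutive edges have that law.

These patterns form a stationary Markov chain with finitely many states. It is irreducible, because the next $\lambda+1$ edges can realize any pattern using only new communities. We extend it to a two-sided stationary ergodic chain. All tables are finite, because a run of $\lambda$ edges that each start a new community ends every earlier table.

Fix $l$ of the $\lambda$ edges preceding a given edge. By Section 2.1, the number that share its sender table is $\mathrm{Bin}(l,B)$. Here $B=B_1B_2$, with independent $B_1\sim\mathrm{Beta}(1,\alpha)$ and $B_2\sim\mathrm{Beta}(1,\tau)$. For all $x>0$,

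$$\mathbb P(B\le x)\asymp\mathbb E\min(1,x/B_1)\asymp G(x).$$

It follows that

$$\mathbb P\big(\mathrm{Bin}(l,B)\le r\big)\asymp G(r/\lambda)\qquad\text{for }r\ge1,\ \lambda/2\le l\le\lambda.\tag{11}$$

Indeed, Markov's inequality bounds the left side below by $\frac12\mathbb P(B\le r/(2l))$. It is bounded above by

$$e\,\mathbb Ee^{-\mathrm{Bin}(l,B)/r}\le e\,\mathbb Ee^{-lB/(2r)}=e\int_0^\infty e^{-y}\,\mathbb P(B\le2ry/l)\,dy\lesssim G(r/\lambda).$$

**Step 2: a typical table.** Let $\rho$ be the probability that edge $0$ opens a sender table. Conditionally on this event, call that table *typical*, and let $S$ be its final size. By stationarity, for any non-negative quantity $\varphi_i$ defined from the chain in the same way at every edge $i$,

$$\mathbb E\varphi_0=\rho\,\mathbb E\sum_{i\in\text{typical table}}\varphi_i.\tag{12}$$

Put $\psi(u)=\mathbb E(1-e^{-uS})$. Our aim is to prove

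$$\rho\,\psi(r^{-2})\asymp r^{-2}G(r/\lambda)\qquad(r\ge2).\tag{13}$$

For a given table, let $O_n$ count its members among the edges $n-\lambda+1,\dots,n$. Let $C_n\ge O_n$ be the corresponding count for its community, and define

$$R_n=\sum_{\text{members }j\le n}\Big(1-\frac{n-j}\lambda\Big)_+,\qquad\text{so that}\qquad\frac{O_n^2}{2\lambda}\le R_n\le O_n.$$

Let $I_{n+1}$ indicate that edge $n+1$ joins the table, and let $p_n$ be its conditional mean. While $O_n>0$,

$$R_{n+1}-R_n=I_{n+1}-\frac{O_n}\lambda,\qquad\frac{O_n}\lambda=p_n\Big(1+\frac\alpha\lambda\Big)\Big(1+\frac\tau{C_n}\Big).\tag{14}$$

In particular, $R$ is a non-negative supermartingale once the table has been opened.

**Step 3: the lower bound in (13).** Consider the sender table of edge $0$, and let $U$ count its later members. We claim that, given any past with $R_0\le r$, the event $U\le Kr^2$ has probability at least $1/4$. Here $K=\max(40,32/\alpha)$.

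If $r>\lambda/16$, then (14) gives $(\alpha/\lambda)\mathbb EU\le R_0$. Thus $\mathbb EU\le16r^2/\alpha$, and Markov's inequality proves the claim.

If $r\le\lambda/16$, stop when $R$ first exceeds $2r$. This happens with probability at most $1/2$. Before then, $O_n\le\lambda/2$ and so $p_n\le1/2$. The stopped process stays in $[0,3r]$, where $\phi(x)=x(6r-x)$ is non-negative and increasing. By (14), the conditional drift of $\phi(R_n)$ is at most $-p_n(1-p_n)\le-p_n/2$.

The expected number of members gained up to the stopping time is therefore at most $2\phi(r)=10r^2$. That number exceeds $40r^2$ with probability at most $1/4$, which proves the claim.

By (11), $\mathbb P(R_0\le r)\ge\mathbb P(\mathrm{Bin}(\lambda,B)\le r-1)\gtrsim G(r/\lambda)$. Apply (12) with $\varphi_0=e^{-uU}$ and $u=r^{-2}$ to get

$$\rho\,\psi(u)=(1-e^{-u})\,\mathbb Ee^{-uU}\gtrsim r^{-2}G(r/\lambda).$$

**Step 4: the upper bound in (13).** Call a member *light* if its table has $R<2r$ just before it joins. The first member is always light. Let $J$ count the light members of the typical table. A light edge shares its table with fewer than $4r$ of the preceding $\lceil\lambda/2\rceil$ edges. So (11) and (12) give

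$$\rho\,\mathbb EJ\lesssim G(r/\lambda).\tag{15}$$

If $R$ never exceeds $r$, then $S=J$. Otherwise $r<\lambda$, and at the first time $n_0$ with $R_{n_0}>r$ we have $R_{n_0}\le3r/2$. Let $n_1$ be the next time at which $R$ leaves $(r/2,2r)$. Every member joining during $(n_0,n_1]$ is light. Let $y$ be the expected number of these members, given the past at $n_0$.

For $n_0\le n<n_1$ we have $C_n>r/2$. So (14) gives $0\le O_n/\lambda-p_n\le K'p_n/r$ for a constant $K'$. Over this interval, the martingale sum $\sum(I_{n+1}-p_n)$ has conditional second moment at most $y$, and $\sum p_n$ has conditional mean $y$. Since $|R_{n_1}-R_{n_0}|\ge r/2$,

$$r/2\le\sqrt y+K'y/r.$$

Hence $y\gtrsim r^2$, and so $\mathbb EJ\gtrsim r^2\,\mathbb P(\sup_nR_n>r)$. Therefore

$$\psi(r^{-2})\le r^{-2}\,\mathbb EJ+\mathbb P\big(\sup_nR_n>r\big)\lesssim r^{-2}\,\mathbb EJ.$$

Together with (15), this proves (13).

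Since $S\ge1$, we have $\psi(u)\asymp1$ for $u\in[1/4,1]$. Taking $r=2$ in (13) gives $\rho\asymp G(1/\lambda)$, and (13) then extends to $1\le r\le2$. With $r=\sqrt k$ we obtain

$$\psi(1/k)\asymp\frac{\log(1+\lambda/\sqrt k)}{\sqrt k\,\log(1+\lambda)}\qquad(k\ge1).\tag{16}$$

**Step 5: from tables to vertices.** At any time, at most $2\lambda$ tables can still grow. By the ergodic theorem and the symmetry between senders and recipients, the empirical distribution of all table sizes converges almost surely to the law of $S$.

The vertex labels partition the tables by an independent, exchangeable Pitman–Yor partition. By Section 2.1, the proportion of vertices with $g$ tables tends to $\mathbb P(\Gamma=g)$. Given the block sizes, the tables of any two such vertices are a uniform sample without replacement. Their sizes therefore converge jointly to independent copies of $S$.

Chebyshev's inequality now gives convergence in probability of the proportion of vertices with $g$ tables and degree $k$. Summing over $g\le k$ shows that the limiting degree distribution exists. It is the law of $D=S_1+\dots+S_\Gamma$, where the $S_i$ are independent copies of $S$, independent of $\Gamma$. Consequently

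$$\Psi(u):=\mathbb E(1-e^{-uD})=\psi(u)^\sigma.$$

Markov's inequality gives $\mathbb P(D>k)\le2\Psi(1/k)$. For the reverse bound, let $A\ge1$. Concavity of $\psi$ and the inequality $x\le2(1-e^{-x})$ on $[0,1]$ give

$$A^{-\sigma}\Psi(1/k)\le\Psi\Big(\frac1{Ak}\Big)\le\mathbb P(D>k)+\frac{\mathbb E[D;\,D\le k]}{Ak}\le\mathbb P(D>k)+\frac2A\Psi(1/k).$$

Choosing $A=4^{1/(1-\sigma)}$ yields $\mathbb P(D>k)\gtrsim\Psi(1/k)$. Thus $\mathbb P(D>k)\asymp\psi(1/k)^\sigma$, and (16) proves (5). ∎
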